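\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Asu}{Assumption}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Col}{Corollary}
\newtheorem{Rem}{Remark}

\newcommand{\sgn}{{\rm sgn}}
\newcommand{\su}{\overline{s}}
\newcommand{\sd}{\underline{s}}
\newcommand{\Mup}{\overline{M}}
\newcommand{\Mdn}{\underline{M}}

\begin{document}

\begin{frontmatter}

\title{The cost of missing neighboring velocities in consensus of second-order uncertain agents with velocity and input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
consensus, fundamental limitation, multiagent system, platoon, uncertain dynamics.
\end{keyword}

\begin{abstract}
We study scalar second-order uncertain agents with speed limit $V$ and guaranteed braking deceleration $\beta$. Each agent measures its own velocity and one weighted sum of relative positions, and nothing is communicated. For relay laws that track a monotone reference velocity, consensus holds on all directed graphs with a spanning tree and in-degrees at most one if and only if the braking distance at the reference speed is smaller than the measured position error. We then show that memory cannot remove this limitation when the weights vary in time. Consider any causal protocol that recovers uniformly in the two-agent case and, for every number of agents, converges to a stationary leader on complete graphs with unknown time-varying weights. In the worst case it needs time at least $\sqrt{N(D-\varepsilon)/\beta}$ to bring a fixed platoon of $N$ agents from distance $D$ to distance $\varepsilon$ of the leader. No bound on overshoot is assumed. For $\varepsilon\leq D/2$, a static law attains the optimal order $D/V+\sqrt{ND/\beta}$. With neighboring velocities, a static law of sufficiently high gain reaches any accuracy $\varepsilon>0$ in a time independent of $N$.
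\end{abstract}
\end{frontmatter}

\section{Introduction}
Consensus protocols let vehicles or robots agree on a position by comparing themselves with a few neighbors. Real agents have limited speed and force, their dynamics are uncertain, and the velocity of a neighbor is harder to obtain than its position. Many protocols therefore do without neighboring velocities. Their convergence theorems do not tell the designer what this choice costs.

Bounded consensus laws for double integrators were given in \cite{ren}, and velocity-free laws in \cite{abd}. Velocity constraints were treated in discrete time in \cite{lin1,lin2}, and together with input constraints in continuous time in \cite{fu}, where neighboring velocities are used. Wang, Zuo and Wang \cite{wang} removed these measurements and allowed uncertain dynamics. Their law tracks a reference velocity computed from relative positions, and their proof requires a small gain. The recent platoon controller of \cite{trakas} includes a braking-distance margin, which is enlarged if the velocity of the predecessor is unknown. These results give sufficient conditions. The known limitations concern other settings, such as linear feedback \cite{seiler,bamieh} or disturbance amplification under sampled controllers that have no access to the agent's own velocity \cite{farnam}. They do not decide whether the gain restriction in \cite{wang} is necessary, or whether another controller could converge quickly with the same measurements.

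This paper addresses both questions for the model of \cite{wang}. Theorem \ref{T1} gives an exact criterion for relay laws with a monotone reference velocity. If it holds, consensus is reached even under time-varying graphs. If it fails, four agents on a fixed graph can oscillate forever. Our main result, Theorem \ref{T2}, covers causal protocols with arbitrary memory. If such a protocol recovers uniformly behind a stationary leader and converges under unknown time-varying weights in networks of every size, then its settling time on a fixed platoon of length $N$ grows at least like $\sqrt N$. The protocol may overshoot, use a common clock, and be tuned to $N$. We know of no earlier bound of this kind that follows from convergence requirements alone. Theorem \ref{T3} shows that the order is attained. Theorem \ref{T4} shows that neighboring velocities remove both the gain restriction and the growth with $N$.

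\textit{Notation:} We write $s_+=\max\{s,0\}$ and $\ln_+s=(\ln s)_+$. In control laws, $\sgn(0)$ may take any value in $[-1,1]$, and solutions are those of the resulting differential inclusion \cite{filippov}. Statements about derivatives hold almost everywhere.

\section{Problem formulation and preliminaries}
\subsection{Graph theory}
The agents are labeled $0,\dots,n$. The measurable weight $a_{ij}(t)\geq0$, $j\neq i$, is positive when agent $i$ senses agent $j$. All graphs are normalized so that $d_i=\sum_{j\neq i}a_{ij}\leq1$. Put $p_{ij}=a_{ij}$ for $j\neq i$ and $p_{ii}=1-d_i$, so that $[p_{ij}]$ is a stochastic matrix.

A graph is \emph{persistently rooted} if there are $T_c,\delta>0$ such that every time interval of length $T_c$ contains a subinterval of length $\delta$ throughout which all edges of some directed spanning tree have weight at least $\delta$. Every fixed graph with a spanning tree has this property. We do not use joint connectivity, which is insufficient for non-Lipschitz laws \cite{cao}.

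A \emph{leader graph} is a fixed graph in which node $0$ senses nobody and is the root of a spanning tree. Let $H_i$ be the expected number of steps that the Markov chain $[p_{ij}]$ needs to reach $0$ from $i$. Then
\begin{equation}\label{hit}
H_0=0,\qquad H_i=1+\textstyle\sum_jp_{ij}H_j\quad(i\geq1).
\end{equation}
We set $H=\max_iH_i$. The \emph{platoon} of length $N$ has $a_{k,k-1}=1$ for $k=1,\dots,N$ and no other edges, so that $H=N$.

The following lemma is a version of the shrinking-hull argument of \cite{moreau}.

\begin{Lem}\label{L1}
Let the graph be persistently rooted and let $t_*\geq0$. Let $\sd_i\leq z_i\leq\su_i$ be locally absolutely continuous functions of time, with $z_i$ Lipschitz. Put $w_i=\sum_jp_{ij}z_j$, $\Mup=\max_i\su_i$ and $\Mdn=\min_i\sd_i$. Suppose that the following conditions and their mirror images for $\sd_i$ hold.
\begin{enumerate}
\item[(a)] $\dot{\su}_i\leq0$ whenever $\su_i\geq w_i$.
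\item[(b)] For all $c,h>0$ there is $c'>0$ with the following property. Let $t-h\geq t_0+t_*$ and $M=\Mup(t_0)$. If $z_i\leq M-c$ on $[t-h,t]$, or $w_i\leq M-c$ on $[t-h,t]$, then $\su_i(t)\leq M-c'$.
\end{enumerate}
Then $\Mup(t)-\Mdn(t)\rightarrow0$.
\end{Lem}
\textit{Proof.} An index that attains $\Mup$ has $\su_i\geq w_i$. By (a), $\Mup$ is nonincreasing, and likewise $\Mdn$ is nondecreasing.

Suppose that $\Mup(t_0)-\Mdn(t_0)\geq4c_0>0$, and put $M=\Mup(t_0)$. Choose an interval $[t_1,t_1+\delta]$ in $[t_0+t_*,t_0+t_*+T_c]$ that carries a spanning tree, with root $r$. By symmetry we may assume $z_r(t_1)\leq M-2c_0$. Let $\Lambda$ be a Lipschitz constant of all $z_i$, and set
$$h=\frac{\min\{\delta,c_0/\Lambda\}}{n+1},\qquad t_2=t_1+(n+1)h.$$
Then $z_r\leq M-c_0$ on $[t_1,t_2]$. By (b), $\su_r\leq M-c_1$ on $[t_1+h,t_2]$ for some $c_1>0$.

If a node satisfies $\su_j\leq M-c_k$ on $[t_1+kh,t_2]$, then each of its children satisfies $w_i\leq M-\delta c_k$ there. By (b), the child has $\su_i\leq M-c_{k+1}$ on $[t_1+(k+1)h,t_2]$. The tree has depth at most $n$, so
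$$\Mup(t_2)\leq M-\min\{c_1,\dots,c_{n+1}\}.$$
This decrement does not depend on $t_0$. Hence $\Mup-\Mdn$ eventually falls below $4c_0$, for every $c_0>0$. \hfill$\square$

When verifying (b), we use two consequences of (a) alone. First, $z_i$, $w_i$ and $\su_i$ are at most $M$ after $t_0$. Second, if $w_i\leq M-c$ on $[t-h,t]$, then $\max\{\su_i,M-c\}$ is nonincreasing there. In that case, for $c'\leq c$,
\begin{equation}\label{back}
\su_i(t)>M-c'\ \Rightarrow\ \su_i>M-c'\mbox{ on }[t-h,t].
\end{equation}

\subsection{Problem formulation}
As in \cite{wang}, the scalar agents obey
\begin{equation}\label{agent}
\dot x_i=v_i,\qquad \dot v_i=b_i(t)u_i+\tau_i(t),
\end{equation}
start with $|v_i(0)|\leq V$, and must satisfy
\begin{equation}\label{con}
|v_i(t)|\leq V,\qquad |u_i(t)|\leq u_{\max},\qquad t\geq0.
\end{equation}
An asymmetric velocity interval reduces to (\ref{con}) in a frame that moves at its midpoint velocity.

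\begin{Asu}\label{A1}
The uncertainties are arbitrary bounded measurable functions with $b_i\geq b_{\min}>0$ and $|\tau_i|\leq\tau_{\max}$, where
$$\beta=b_{\min}u_{\max}-\tau_{\max}>0.$$
No upper bound on $b_i$ is known to the designer.
\end{Asu}

Thus $v^2/(2\beta)$ is the worst-case braking distance at speed $v$. Define
\begin{equation}\label{eta}
\eta_i=\sum_{j\neq i}a_{ij}(x_i-x_j),\qquad \zeta_i=\sum_{j\neq i}a_{ij}(v_i-v_j).
\end{equation}
We call $y_i=x_i-\eta_i=\sum_jp_{ij}x_j$ the \emph{target} of agent $i$. Except in Section \ref{S4}, agent $i$ measures only $\eta_i$ and $v_i$. \emph{Consensus} means that $x_i-x_j\rightarrow0$ and $v_i\rightarrow0$ for all initial states, all admissible uncertainties and all solutions.

A \emph{protocol} is a causal rule, common to all agents, that produces $u_i$ from the past of $(\eta_i,v_i)$. It may be discontinuous, time-varying or set-valued, and it may have any amount of memory. A \emph{motion} is a solution of (\ref{agent}), together with a signal $\eta_i$, that obeys this rule on every finite initial interval. A solution of the network is a family of motions linked by (\ref{eta}). We require that (\ref{con}) holds along every motion. We also require existence of solutions: every motion on $[0,t]$ can be continued with $\eta_i=x_i-y$, for any continuous target $y$ and any admissible constants $b_i,\tau_i$. Adding a constant to $x_i$, with $\eta_i$ unchanged, turns a motion into a motion.

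To define the step response of a controller with memory, we must specify the states from which it starts. The designer declares certain finite histories of $(\eta_i,v_i,u_i)$ to be \emph{ready}, including the start from rest at time $0$. The only restriction is that an agent becomes ready again behind a stationary target.

\begin{Asu}\label{A2}
For all $\Delta,T,\mu>0$ there is $T'$ with the following property. Suppose that an agent is ready at $t_0$ and has $|\eta_i|\leq\Delta$ on $[t_0,t_1)$, where $t_0\leq t_1\leq t_0+T$. Suppose that from $t_1$ on it has a constant target $y$ with $|x_i(t_1)-y|\leq\Delta$. Then at every $t\geq t_1+T'$ it is ready and $|x_i(t)-y|\leq\mu$.
\end{Asu}

For a time-invariant controller, one may take any bounded neighborhood of the rest state as the ready set. Assumption \ref{A2} then follows if a single follower is uniformly globally asymptotically stable and has bounded reachable sets in finite time. Some such condition is needed, since otherwise a protocol could respond quickly once and be cautious ever after. For static laws, ready will mean $|v_i|\leq v_0$ for a chosen $v_0>0$.

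Let $D>\varepsilon\geq0$. Suppose that at some time $t_0$ the $N$ followers of a platoon are ready and at a common position, and that the leader stands still at distance $D$. The \emph{settling time} $T_N(D,\varepsilon)$ is the infimum of all $T$ such that, in every such situation and for all admissible uncertainties,
$$|x_k(t)-x_0|\leq\varepsilon,\qquad t\geq t_0+T,\quad k=1,\dots,N.$$

\section{Controller design and main results}
\subsection{An exact criterion for velocity-tracking laws}
Let $R$ be continuous, odd and nondecreasing, with $0<R(g)\leq V$ for $g>0$. Consider the law
\begin{equation}\label{law}
u_i=-\kappa(\eta_i,v_i)\,\sgn(v_i-r_i),\qquad r_i=-R(\eta_i),
\end{equation}
where $\kappa$ is continuous with values in $[\alpha,u_{\max}]$ and $\beta_\alpha=b_{\min}\alpha-\tau_{\max}>0$. With common parameters, the static laws of \cite{wang} have this form. We call the case $\kappa\equiv u_{\max}$ the \emph{relay law}. It satisfies
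\begin{equation}\label{relay}
v_i>r_i\ \Rightarrow\ \dot v_i\leq-\beta,\qquad v_i<r_i\ \Rightarrow\ \dot v_i\geq\beta.
\end{equation}

\begin{Pro}\label{P1}
The law (\ref{law}) satisfies (\ref{con}) for every measurable signal $r_i$ with $|r_i|\leq V$.
\end{Pro}
\textit{Proof.} The input bound is immediate. If $v_i>V$, then $v_i>r_i$ and $\dot v_i\leq-\beta_\alpha$. Hence $(v_i-V)_+$ is nonincreasing and remains zero. The lower bound is symmetric. \hfill$\square$

\begin{Thm}\label{T1}
Consider the agents (\ref{agent}) under Assumption \ref{A1} and the relay law. The following are equivalent.
\begin{enumerate}
\item[(i)] Consensus holds on every fixed strongly connected graph with four agents.
\item[(ii)] Consensus holds on every fixed graph with a spanning tree.
\item[(iii)] Consensus holds on every persistently rooted graph.
\item[(iv)] The reference velocity satisfies
\begin{equation}\label{brake}
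\frac{R(g)^2}{2\beta}<g\qquad\mbox{for all }g>0.
\end{equation}
\end{enumerate}
\end{Thm}
\textit{Proof.} Clearly (iii) implies (ii), and (ii) implies (i).

\emph{(i) implies (iv).} Suppose that (\ref{brake}) fails. Since $R$ is bounded, $R(g)^2-2\beta g$ attains a nonnegative maximum over $g\geq0$ at some $g_*>0$. With $v_*=R(g_*)$, we have
\begin{equation}\label{max}
R(g)^2\leq v_*^2-2\beta(g_*-g),\qquad g\geq0.
\end{equation}
Put $X=v_*^2/(2\beta)$, $p=g_*/X\in(0,1]$ and $\theta=v_*/\beta$. Define a continuously differentiable function of amplitude $X$ by
$$\xi(t)=v_*t-\tfrac12\beta t^2\ \mbox{ on }[0,2\theta],\qquad \xi(t+2\theta)=-\xi(t).$$
With indices modulo $4$, let $a_{i,i+1}=p$ and $a_{i,i+2}=1-p$. This graph is strongly connected. We claim that $x_i(t)=\xi(t+i\theta)$ is a solution.

By symmetry it suffices to check agent $0$ on $[0,2\theta]$. There $\xi\geq0$, and $r_0=R(g)$ with
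$$g=p\big(\xi(t+\theta)-\xi(t)\big)-2(1-p)\xi(t).$$
On $[0,\theta]$ we have $v_0\geq0$, $v_0^2=v_*^2-2\beta\xi$ and $g\leq pX-\xi=g_*-\xi$. If $g\leq0$, then $R(g)\leq v_0$. If $g>0$, the same inequality follows from (\ref{max}). For $t=\theta+s$ with $0\leq s\leq\theta$,
$$\xi(t+\theta)-\xi(t)=-X-\beta s(\theta-s)\leq-X,$$
so $g\leq-g_*$ and $R(g)\leq-v_*\leq v_0$.

Thus $u_0=-u_{\max}$ obeys the law on $[0,2\theta]$. The uncertainties $b_0=b_{\min}$ and $\tau_0=\tau_{\max}$ give $\dot v_0=-\beta=\ddot\xi$, as claimed. This periodic solution contradicts (i).

\emph{(iv) implies (iii).} We apply Lemma \ref{L1} with $t_*=V/\beta$, $z_i=x_i$, $w_i=y_i$ and
\begin{equation}\label{stop}
\su_i=x_i+\frac{(v_i)_+^2}{2\beta},\qquad \sd_i=x_i-\frac{(-v_i)_+^2}{2\beta}.
\end{equation}
Its conclusion then implies consensus. The law is odd, so only the upper conditions need checking. We drop the index $i$.

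By (\ref{relay}), $\dot{\su}\leq0$ if $v\leq0$ or $v>r$. If $v>0$ and $\su\geq y$, then (\ref{brake}) gives
\begin{equation}\label{hard}
r=R(y-x)\leq R\big(v^2/(2\beta)\big)<v.
\end{equation}
This proves (a).

For $\nu>0$, let $\gamma(\nu)$ be the infimum of $g-R(g)^2/(2\beta)$ over all $g$ with $R(g)\geq\nu/2$. It is positive, by (\ref{brake}) and because $R$ is continuous and bounded. We claim that for $t\geq t_0+t_*$,
\begin{equation}\label{gam}
v(t)\geq\nu\ \Rightarrow\ \su(t)\leq M-\gamma(\nu).
\end{equation}
Let $S$ be the set of times in $[t_0,t]$ at which $v\leq r$. It is nonempty, since otherwise $v(t)\leq V-\beta t_*=0$. After $t'=\sup S$, both $v$ and $\su$ are nonincreasing up to $t$. Hence $v(t')\geq\nu$ and $\su(t)\leq\su(t')$. At times in $S$ close to $t'$, the number $g=y-x$ satisfies $R(g)\geq v\geq\nu/2$, and so
$$\su\leq y-g+R(g)^2/(2\beta)\leq M-\gamma(\nu).$$
Continuity of $\su$ gives (\ref{gam}).

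We now verify (b). If $x(t)\leq M-c$, then either $\su(t)\leq M-c/2$, or $v(t)\geq\sqrt{\beta c}$ and (\ref{gam}) applies. Suppose instead that $y\leq M-c$ on $[t-h,t]$. Set
\begin{eqnarray*}
\nu&=&\min\{R(c/2),\beta h/3\},\\
c'&=&\min\{c/2,\gamma(\beta h/3),\nu h/3\},
\end{eqnarray*}
and assume $\su(t)>M-c'$. By (\ref{back}), this inequality holds on the whole interval. By (\ref{gam}), $v(t-h)<\beta h/3$. When $v>0$, (\ref{hard}) gives $v>r$. When $-\nu<v\leq0$, we have $y-x<-c/2$, and again $v>r$. Thus $\dot v\leq-\beta$ whenever $v>-\nu$, and so $v\leq-\nu$ on $[t-h/3,t]$. Then $\su(t)=x(t)\leq M-\nu h/3$, a contradiction. \hfill$\square$

The boundary of (\ref{brake}) is the switching parabola of time-optimal control for a single double integrator.

\begin{Col}\label{C1}
For the law (\ref{law}) with any $\kappa$, condition (\ref{brake}) is necessary for (i). The same condition with $\beta_\alpha$ in place of $\beta$ is sufficient for (iii).
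\end{Col}
\textit{Proof.} A trajectory of the relay law is a trajectory of (\ref{law}) with $b_i$ replaced by $b_iu_{\max}/\kappa$. A trajectory of (\ref{law}) is a trajectory of the relay law of amplitude $\alpha$ with $b_i$ replaced by $b_i\kappa/\alpha$. Both new gains are admissible, so Theorem \ref{T1} applies. \hfill$\square$

\subsection{Extension to arbitrary protocols}
Condition (\ref{brake}) forces an agent to move slowly when it is close to its target. A controller with memory might try to infer that the target is moving, and then follow closely at high speed. The next theorem shows that this cannot make a long platoon fast without destroying convergence in some other network.

\begin{Thm}\label{T2}
Consider the agents (\ref{agent}) and a protocol satisfying Assumptions \ref{A1}-\ref{A2}. Suppose that followers $1,\dots,n$ always converge to a stationary leader $0$, for every $n$, every $\delta>0$ and all piecewise continuous weights with
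\begin{equation}\label{complete}
a_{ij}(t)\geq\delta,\qquad d_i(t)=1,\qquad i\geq1,\ j\neq i.
\end{equation}
Then for all $N\geq1$ and $D>\varepsilon\geq0$,
\begin{equation}\label{lower}
T_N(D,\varepsilon)\geq\max\Big\{\frac{D-\varepsilon}{V},\ \sqrt{\frac{N(D-\varepsilon)}{\beta}}\Big\}.
\end{equation}
\end{Thm}
\textit{Proof.} The first bound follows from the speed limit. Suppose that the second fails, and choose $T>T_N(D,\varepsilon)$ with $\beta T^2<N(D-\varepsilon)$. Define
$$h=\frac TN,\qquad\lambda=\frac{D-\varepsilon}{N},\qquad\mu=\frac{\lambda-\beta h^2}{3}>0,$$
and the parking points $q_k=-(k-1)\lambda\leq0$, $k=1,\dots,N$. All agents will have $b_i=b_{\min}$.

The idea is to make a group of agents chase a leader that does not exist. The first agent is not deceived. However, inertia keeps it near its imagined trajectory for a time $h$, during which the second agent can be deceived. The third can then be deceived for a time $2h$, and so on. We first construct the motions and their targets, and then find weights that produce these targets.

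\emph{Step 1: one launch.} Suppose that $N$ agents, labeled $1,\dots,N$ for this step, are ready at time $t_0$, at positions $c_k$ with $|c_k-q_k|\leq\mu$. Translate each of their past motions so that it ends at position $0$. Continue these motions one after another as a platoon behind the leader $\xi_0\equiv D$, with $\tau_k=-\tau_{\max}$. The resulting imagined positions $\xi_1,\dots,\xi_N$ satisfy, on $[t_0,t_0+T]$,
\begin{equation}\label{virt}
|\xi_k|\leq VT,\qquad\ddot\xi_k\leq\beta,\qquad\xi_N(t_0+T)\geq D-\varepsilon.
\end{equation}

Put $t_k=t_0+(k-1)h$ for $k=1,\dots,N+1$. On $[t_0,t_k)$, let the real agent $k$ copy its imagined motion:
$$x_k=c_k+\xi_k,\qquad y_k=c_k+\xi_{k-1}.$$
This is a motion, because $\eta_k$, $v_k$ and $u_k$ are unchanged. For $k=1$ the interval is empty. From $t_k$ on, give agent $k$ the constant target $q_k$ and the disturbance $\tau_k=\tau_{\max}$. Whatever the protocol then does, $\ddot x_k\geq-\beta$.

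The function $x_k-c_k-\xi_k$ and its derivative vanish at $t_k$. Afterwards its second derivative is at least $-2\beta$. Therefore
\begin{equation}\label{dev}
x_k\geq c_k+\xi_k-\beta h^2\qquad\mbox{on }[t_0,t_{k+1}].
\end{equation}
Two consequences follow. First, while agent $k\geq2$ is copying, its real predecessor is above its target:
\begin{equation}\label{cover1}
x_{k-1}-y_k\geq c_{k-1}-c_k-\beta h^2\geq\lambda-2\mu-\beta h^2=\mu.
\end{equation}
Second, (\ref{virt}) and (\ref{dev}) give
$$x_N(t_0+T)\geq q_N-\mu+N\lambda-\beta h^2=2\mu.$$
With $\sigma=\mu/V$, the speed limit yields
\begin{equation}\label{cover2}
x_N\geq\mu\qquad\mbox{on }[t_0+T,t_0+T+\sigma].
\end{equation}

While copying, agent $k$ has $|\eta_k|\leq2VT$. At time $t_k$ it is within $VT+\mu$ of $q_k$. Let $T'$ be given by Assumption \ref{A2} for $\Delta=2VT+\mu$. From time $t_0+T+T'$ on, all $N$ agents are ready and within $\mu$ of their parking points. The group can then be launched again.

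\emph{Step 2: a perpetual schedule.} Take $Q$ groups of $N$ agents, where $Q\sigma\geq T+T'$. Each agent starts at rest at its parking point and has this point as its target until its first launch. For $l=0,1,2,\dots$, launch group $l\bmod Q$ at time $T'+l\sigma$. Assumption \ref{A2} and Step 1 show that every launch is possible. The imagined motions are constructed anew at each launch, from the histories that the agents have at that time.

By (\ref{cover2}), at every time $t\geq T+T'$ some agent has position at least $\mu$. To cover the earlier times, add one agent that starts at rest at $\mu+V(T+T')$ and always has target $0$. Finally, give every agent a twin with the same motion. Let $n$ be the total number of these followers, and place the stationary leader at
$$x_0=-D-VT-2\mu.$$

Every target is either a parking point or a copied target as in (\ref{cover1}). All targets are at least $-D-VT-\mu$. Hence, for each follower $i$ and each time $t$, there is a follower $j=j(i,t)$ such that
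\begin{equation}\label{inside}
x_0+\mu\leq y_i(t)\leq x_j(t)-\mu.
\end{equation}
The twins allow us to take $j\neq i$, and $j$ can be chosen piecewise constant in $t$. The targets are bounded and piecewise continuous. The positions are bounded as well, since every follower has bounded speed and comes within $\mu$ of its parking point at bounded intervals.

\emph{Step 3: the weights.} Let $\bar x_i$ be the mean position of the $n$ agents other than $i$, including the leader. By boundedness, there is $\delta\in(0,1/n)$ such that
$$y_i'=\frac{y_i-n\delta\bar x_i}{1-n\delta}$$
is within $\mu$ of $y_i$ for all $i$ and $t$. By (\ref{inside}),
$$y_i'=\pi_ix_j+(1-\pi_i)x_0$$
with a piecewise continuous $\pi_i(t)\in[0,1]$. Let agent $i$ give weight $\delta$ to every other agent, additional weight $(1-n\delta)\pi_i$ to $j$, and additional weight $(1-n\delta)(1-\pi_i)$ to the leader.

These functions of time satisfy (\ref{complete}) and produce exactly the targets $y_i$. The constructed motions therefore form a solution of the network. At every time some follower has position at least $\mu$, whereas $x_0<0$. This contradicts convergence to the leader. \hfill$\square$

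For the laws (\ref{law}), fixed graphs already force the same bound.

\begin{Col}\label{C2}
If a law (\ref{law}) achieves consensus on every fixed strongly connected graph with four agents, then its settling time satisfies (\ref{lower}).
\end{Col}
\textit{Proof.} By Corollary \ref{C1}, condition (\ref{brake}) holds. By Theorem \ref{T1}, the relay law with the same $R$ converges under (\ref{complete}). It also satisfies Assumption \ref{A2}, because $\Lambda=V$ and the constants in (b) do not depend on the solution, so that the decrement in Lemma \ref{L1} is uniform. Thus Theorem \ref{T2} applies to the relay law. All its trajectories are also trajectories of (\ref{law}). \hfill$\square$

\begin{Rem}
Theorem \ref{T2} concerns agents that receive only the sum $\eta_i$ and do not know the individual weights. If the weights are constant, then $\zeta_i=\dot\eta_i$. An exact differentiator \cite{levant} can then recover $\zeta_i$, given noise-free data and a bound on the accelerations. We make no claim about dynamic protocols designed only for that situation, or about agents that track each neighbor separately.
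\end{Rem}

\subsection{A law that attains the bound}
\begin{Thm}\label{T3}
Under Assumption \ref{A1}, the relay law with
$$R(g)=\min\{V,\sqrt{\beta g}\},\qquad g\geq0,$$
achieves consensus on every persistently rooted graph. On a leader graph with a stationary leader, suppose that initially $|x_i-x_0|+v_i^2/(2\beta)\leq E$ for all $i$. Then all agents are at rest at $x_0$ after a time of at most
\begin{equation}\label{upper}
\frac{4E}{3V}+9\sqrt{\frac{HE}{\beta}}.
\end{equation}
\end{Thm}
\textit{Proof.} The first claim follows from Theorem \ref{T1}. For the second, take $x_0=0$ and suppose that the points (\ref{stop}) lie in $[-E,E]$ at time $0$. Then $|v_i(0)|\leq2\sqrt{\beta E}$. Set
$$\rho=\frac{E}{4H},\qquad\nu=\min\Big\{V,\sqrt{\frac{\beta E}{5H}}\Big\},$$
so that $\nu^2<\beta\rho$, and define
$$Z=\max_{i\geq1}\Big(x_i+\frac{(v_i+\nu)_+^2}{2\beta}-\rho H_i\Big).$$

We claim that $\dot Z\leq-\nu$ while $Z>0$. Let $i$ attain the maximum, and put $e=(v_i+\nu)_+$. If $e=0$, then $\dot Z=v_i\leq-\nu$. Let $e>0$. All agents, including the leader, satisfy $x_j\leq Z+\rho H_j$. By (\ref{hit}),
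$$\beta(y_i-x_i)\leq\tfrac12e^2-\beta\rho<\tfrac12e^2-\nu^2\leq v_i|v_i|.$$
In the last inequality, the difference of the two sides is $(e-2\nu)^2/2$ for $e\geq\nu$, and $2\nu e-3e^2/2$ for $e<\nu$. Since also $v_i>-V$, it follows that $v_i>r_i$. By (\ref{relay}), $\dot Z\leq v_i-e=-\nu$.

Since $H_i\geq1$, we have $Z(0)\leq E+2\nu\sqrt{E/\beta}$. Thus $Z\leq0$ from the time
$$\frac E\nu+2\sqrt{\frac E\beta}\leq\frac EV+(2+\sqrt5)\sqrt{\frac{HE}{\beta}}$$
onward. Then $\su_i\leq\rho H=E/4$, and by symmetry $\sd_i\geq-E/4$. Repeating the argument with $E/4,E/16,\dots$ and summing the times gives (\ref{upper}). \hfill$\square$

This law meets the hypotheses of Theorem \ref{T2}. Calling an agent ready when $v_i^2\leq2\beta D$, and taking $E=2D$ and $H=N$, we obtain the optimal order.

\begin{Col}\label{C3}
Let $\varepsilon\leq D/2$. The least value of $T_N(D,\varepsilon)$, taken as an infimum over all protocols and ready sets that satisfy the hypotheses of Theorem \ref{T2}, lies between $1/4$ and $13$ times
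$$\frac DV+\sqrt{\frac{ND}{\beta}}.$$
\end{Col}

\subsection{Comparison with neighboring velocities}\label{S4}
Suppose now that $\zeta_i$ is measured too. We keep the relay and change only its reference:
\begin{equation}\label{vlaw}
\begin{array}{l}
u_i=-u_{\max}\sgn(v_i-r_i),\\
r_i=-R(\eta_i+\vartheta\zeta_i),\qquad\vartheta=2V/\beta.
\end{array}
\end{equation}

\begin{Thm}\label{T4}
Under Assumption \ref{A1}, the law (\ref{vlaw}) satisfies (\ref{con}) and achieves consensus on every persistently rooted graph, whether or not $R$ satisfies (\ref{brake}). On a leader graph with a stationary leader, let $\varepsilon>0$ and suppose that $R(\varepsilon/(2H))=V$. If initially $|x_i-x_0|\leq D$ for all $i$, then $|x_i-x_0|\leq\varepsilon$ for all $i$ from the time
\begin{equation}\label{fast}
\frac DV+\frac{2V}{\beta}\Big(1+\ln_+\frac{4V^2}{\beta\varepsilon}\Big)
\end{equation}
onward. This time does not depend on the graph.
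\end{Thm}
\textit{Proof.} The constraints follow from Proposition \ref{P1}. We apply Lemma \ref{L1} with $t_*=0$ and
$$z_i=x_i+\vartheta v_i,\quad\su_i=\max\{x_i,z_i\},\quad\sd_i=\min\{x_i,z_i\}.$$
The function $z_i$ is Lipschitz because $b_i$ is bounded. Dropping the index, we have $r=R(w-z)$. If $v\leq0$, then $\dot{\su}=v\leq0$. If $v>0$ and $\su\geq w$, then $r\leq0$ and
\begin{equation}\label{drop}
\dot{\su}\leq V-\vartheta\beta=-V.
\end{equation}
This proves (a).

If $z\leq M-c$ on $[t-h,t]$, then $\vartheta\dot x=z-x$ gives $\su(t)\leq M-c(1-\exp(-h/\vartheta))$. If $w\leq M-c$ on $[t-h,t]$, set
$$\nu=\min\Big\{R\Big(\frac c4\Big),\frac{c}{4\vartheta},\frac{\beta h}{3}\Big\},\qquad c'=\min\Big\{\frac c2,\frac{\nu h}{3}\Big\},$$
and assume $\su(t)>M-c'$. By (\ref{back}), this holds on the whole interval. Whenever $v>-\nu$, we have $z>M-3c/4$, hence $r\leq-\nu$ and $\dot v\leq-\beta$. By (\ref{drop}) and $c'\leq Vh/3$, the velocity is nonpositive after the first third of the interval. It is therefore at most $-\nu$ on the last third. Then $\su(t)\leq M-\nu h/3$, a contradiction. This proves (b), and consensus follows.

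For the time bound, take $x_0=0$, $\rho=\varepsilon/(2H)$ and $Z=\max_{i\geq1}(z_i-\rho H_i)$. While $Z>0$, a maximizing index has $w_i-z_i\leq-\rho$ by (\ref{hit}), so $r_i=-V$. If $v_i>-V$, then $\dot z_i\leq V-\vartheta\beta=-V$. Almost everywhere on the set where $v_i=-V$, we have $\dot z_i=-V$. Since $Z(0)\leq D+\vartheta V$, symmetry gives $|z_i|\leq\varepsilon/2$ from the time $t_1=D/V+\vartheta$ onward. Finally, $\vartheta\dot x_i=z_i-x_i$ and $|x_i-z_i|\leq\vartheta V$ imply
$$|x_i(t)|\leq\varepsilon/2+\vartheta V\exp(-(t-t_1)/\vartheta),\qquad t\geq t_1,$$
which yields (\ref{fast}). \hfill$\square$

\begin{Rem}
The tracking structure of (\ref{law}) is taken from \cite{wang}. Choosing a speed from a braking distance is classical in car following \cite{gipps}. Reducing second-order consensus to a hull argument through a combination of position and velocity is also standard, see for example \cite{lin1}. Lower bounds based on executions that an agent cannot distinguish appear in clock synchronization \cite{fan}, and a finite propagation speed is used in \cite{farnam}, where it comes from sampling. In Theorem \ref{T2} it comes from inertia, and the deceived agents themselves supply the positions needed to deceive the others.
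\end{Rem}

\section{Application to robotic manipulators and platoons}
Consider the reference $r_i=-m\tanh(k\eta_i/m)$ of \cite{wang}, with $m<V$, on graphs with in-degrees at most $d$. After normalizing the weights, it corresponds to $R(g)=m\tanh(kdg/m)$. Put
$$c_*=\min_{s>0}\frac{2s}{\tanh^2s}\approx3.43.$$
By Corollary \ref{C1}, consensus holds on all persistently rooted graphs if $kd<c_*\beta_\alpha/m$. If $kd\geq c_*\beta/m$, it fails on a fixed four-agent graph for some admissible uncertainty. The condition in \cite{wang} is $kd<\beta_\alpha/(2V)$. A gain restriction is therefore necessary, although the certified range can be enlarged more than sixfold.

The sufficient condition also applies to the single-link manipulators of \cite{wang}, whose friction and gravity terms are bounded under the speed limit. For the symmetric example there, $\beta_\alpha=0.5$ and $m=0.9$, so the bound on $kd$ rises from $0.25$ to $1.9$. For the asymmetric example, $\beta_\alpha=0.1$ and $m=0.4$, so it rises from $0.1$ to $0.85$.

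For a platoon, let $x_k$ be the deviation of vehicle $k$ from its nominal position in the cruising frame. Take $V=2$ m/s, $\beta=1$ m/s$^2$, $D=20$ m and $\varepsilon=2$ m. Every protocol covered by Theorem \ref{T2} has a worst-case settling time of at least $30$ s for $50$ followers, and at least $60$ s for $200$ followers. With neighboring velocities and the gain of Theorem \ref{T4}, formula (\ref{fast}) gives less than $23$ s for any number of followers.

\section{Conclusion}
Without neighboring velocities, the braking distance limits how fast constrained agents can agree. For relay laws with a monotone reference velocity, it gives the exact condition for consensus on all normalized directed graphs with a spanning tree. For arbitrary protocols that recover uniformly and converge under unknown time-varying weights, the optimal time to halve the step error of a platoon is of order $D/V+\sqrt{ND/\beta}$. Measuring neighboring velocities removes the dependence on $N$. The best constant in this estimate, and the optimal time of dynamic protocols on graphs other than platoons, remain open.

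\end{document}
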